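\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ad}{^\dagger}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\SEP}{\mathsf{SEP}}
\newcommand{\LOC}{\mathsf{LOC}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eh}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The quantum low-rank approximation problem for local and adaptive measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximating an $n$-qubit mixed state in trace distance can require rank of order $2^n$. We ask what rank is needed against a restricted observer, who knows both the state and its approximation and must tell them apart from one copy. For fully separable measurements, which include all LOCC protocols, every state is within distance $\epsilon$ of a state of rank $O(n\log n/\epsilon^2)$, and this is optimal up to a constant factor. For circuits of $s\geq 2n$ gates and measurements with unlimited classical feed-forward, rank $O(\sqrt{s}\log(s/\epsilon)/\epsilon^2)$ suffices, and this is optimal up to the logarithm. When each qubit is measured once, adaptively, the answer is $\sqrt n/\epsilon^2$ up to a logarithm. The lower bounds are for worst-case states, large $n$, and $2^{-n^c}\leq\epsilon\leq c$ with a universal constant $c>0$. The results concern the existence of approximations, not the cost of preparing them. We discuss applications to the compression of states and channels.
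\end{abstract}

\maketitle

\section{Introduction}

Replacing a matrix by one of low rank is among the most common forms of data compression~\cite{EckartYoung}. For a density matrix, the rank is also a physical resource. It counts the pure states that must be mixed to obtain the state, and its binary logarithm counts the qubits needed to purify it.

With this motivation, Ezzell, Holmes, and Coles introduced the quantum low-rank approximation problem (QLRAP), which asks for the state $\sigma$ of rank at most $R$ closest to a given state $\rho$~\cite{EHC}. They solved it for the Hilbert-Schmidt and trace distances, and Johnston and Li treated all unitary similarity invariant norms~\cite{JohnstonLi}. For compression, the answer is discouraging. The optimal trace distance is the weight of the discarded eigenvalues, so a highly mixed state of $n$ qubits needs exponential rank.

The trace distance, however, describes an observer who can perform any measurement. In a laboratory one measures the qubits separately, or runs a circuit of limited size whose later steps may depend on earlier outcomes. What matters for compression is how much rank such an experiment can detect.

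In this work, we determine the worst-case error of the QLRAP for two such observers. We allow them unlimited classical computation and complete knowledge of $\rho$ and $\sigma$. For large $n$ and $R\leq 2^{n^c}$, the error is of order
\begin{equation}\label{eq:summary}
\min\Big\{1,\sqrt{\frac{n\log n}{R}}\Big\}\quad\text{for separable measurements},\qquad
\min\Big\{1,\sqrt{\frac{\sqrt s}{R}}\Big\}\quad\text{for adaptive circuits of size } s\geq 2n .
\end{equation}
The first expression is correct up to a constant factor, and the second up to a factor $O(\sqrt{\log (sR)})$. The upper bounds hold for every $\rho$, whatever its spectrum.

A single outcome of either kind of measurement has a short description, and counting these descriptions gives a rank nearly linear in $n$ or $s$. The main work is to decide whether this count is tight, and the two observers behave differently. For separable measurements it is tight, including the logarithm. We show this by constructing separable measurements that read out a random subspace of dimension of order $n\log n$. For adaptive circuits the count is too large by a square. Here a union bound over measurements does not give the improvement, since feed-forward allows doubly exponentially many of them. We use instead that the outcomes arrive in order and form a martingale.

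At fixed accuracy, it follows that $O(\log n)$ purifying qubits suffice to imitate any $n$-qubit state in any experiment using local operations and classical communication (LOCC). We also obtain a Kraus-rank bound for approximating channels that is linear in the dimension, and a nearly optimal lower bound on the cost of approximating general measurements with feed-forward.

\section{Background: Low rank and restricted measurements}

Let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of $\rho$. The least trace distance $D_T$ from $\rho$ to a state of rank at most $R$ is $\sum_{i>R}\lambda_i$, and it is attained on the $R$ principal components~\cite{EHC}. The worst case on $n$ qubits is thus $1-R/2^n$. Distances defined by restricted sets of measurements were studied systematically in Ref.~\cite{MWW}. Keeping principal components can be a poor choice for these distances. If $\rho$ is non-degenerate and diagonal in the computational basis, then measuring in that basis detects all of the discarded weight.

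Random constructions are known to do better in special cases. Hayden, Leung, Shor, and Winter found states of rank $O(d\log d)$ on $\mathbb C^d\otimes\mathbb C^d$ that look maximally mixed to local observers~\cite{HLSW}. Aubrun and Lancien computed the local distinguishability of random states~\cite{AubrunLancien}. Random states can also look maximally mixed, or uncorrelated, to computationally bounded observers~\cite{GFE,BMW,Yanguez}. The closest result for arbitrary targets is due to Lancien and Winter, who approximate every channel in dimension $d$, at fixed accuracy, with $O(d\log d)$ Kraus operators~\cite{LancienWinter}. In the other direction, a dimension count shows that any $n$ vectors on $n$ qubits are orthogonal to some product vector (see Ref.~\cite{WalgateScott}). This gives no useful lower bound on the distance, because the corresponding outcome can be exponentially unlikely.

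Several of our tools are borrowed. The upper bound for separable measurements is a Johnson-Lindenstrauss argument for an algebraic variety (compare Ref.~\cite{ZhangKileel}), applied to the random vectors familiar from thermal pure quantum states~\cite{Sugiura}. Repeated halving controlled by a Gaussian average is modeled on Talagrand's sparsification of subspaces of $L_1$~\cite{Talagrand}. The principal new ingredients are Lemmas~\ref{lem:width} and~\ref{lem:sep}.

\section{Low-rank approximation under restricted measurements}

\subsection{General set-up}

For a set $\MC$ of measurements (POVMs) and a Hermitian operator $X$, define
\begin{equation}
\|X\|_{\MC}=\sup_{\{M_x\}\in\MC}\sum_x|\Tr[M_xX]|,\qquad D_{\MC}(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_{\MC}.
\end{equation}
This is a seminorm, and $|\Tr X|\leq\|X\|_{\MC}\leq\|X\|_1$. We study the worst-case error over $n$-qubit states,
\begin{equation}
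D^*_{\MC}(n,R)=\max_{\rho}\ \min_{\sigma\geq0,\ \Tr\sigma=1,\ \rank\sigma\leq R}D_{\MC}(\rho,\sigma).
\end{equation}
The measurement is chosen last, so it may depend on both states. We consider three classes.
\begin{itemize}
\item $\SEP$ contains the measurements whose effects are fully separable, that is, nonnegative combinations of projectors onto product vectors. It contains every LOCC protocol, with any number of rounds.
\item $\AC_s$ contains the adaptive circuits with at most $s$ operations in every run. An operation is a two-qubit gate or a computational-basis measurement of one qubit. Ancillas in the state $\ket0$ are free, each operation may be any function of the earlier outcomes, and the output is the full record.
\item $\LOC$ contains the protocols that measure each qubit once, projectively, with the order and the bases chosen adaptively. It is contained in both $\SEP$ and $\AC_{2n}$.
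\end{itemize}

Throughout, $C$ and $c$ are positive universal constants whose values may change between occurrences. Logarithms are natural unless a base is shown. The operator and Hilbert-Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

\subsection{Adaptive circuits}

We begin with the second expression in Eq.~\eqref{eq:summary}. Two lemmas lead to the upper bound and two more to the lower bound.

Suppose that $\rho$ is supported in an $m$-dimensional subspace $\mathcal K$, with $m\geq 2$. Let $\Gamma$ be a standard Gaussian vector in the real Hilbert space of Hermitian operators on $\mathcal K$, and set
\begin{equation}
w=\EE\,\|\sqrt\rho\,\Gamma\sqrt\rho\|_{\MC}.
\end{equation}
The first lemma shows that $w$ controls the cost of halving the rank.

\begin{lemma}\label{lem:halve}
If $m$ is even, there is a state $\sigma$ of rank at most $m/2$, supported in the support of $\rho$, with $D_{\MC}(\rho,\sigma)\leq Cw/\sqrt m$.
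\end{lemma}
\begin{proof}
Let $P$ project onto the eigenvectors of the $m/2$ largest eigenvalues of $\Gamma$, and let $Z=2P-I$ on $\mathcal K$. By unitary invariance, $\EE[\Gamma|Z]=\alpha Z+\beta I$ for constants $\alpha$ and $\beta$. Taking traces gives $\beta=0$.

Let $t$ be a median eigenvalue of $\Gamma$, and let $\Gamma_0$ be the traceless part of $\Gamma$. Then $\Tr[\Gamma Z]=\|\Gamma-tI\|_1\geq\|\Gamma_0\|_2^2/\|\Gamma_0\|$. The Cauchy-Schwarz inequality and the standard estimates $\EE\|\Gamma_0\|_2\geq cm$ and $\EE\|\Gamma_0\|\leq C\sqrt m$ give
\begin{equation}
\alpha m=\EE\Tr[\Gamma Z]\geq\frac{(\EE\|\Gamma_0\|_2)^2}{\EE\|\Gamma_0\|}\geq cm^{3/2}.
\end{equation}
By Jensen's inequality, some $Z$ satisfies $\delta:=\|\sqrt\rho Z\sqrt\rho\|_{\MC}\leq w/\alpha$.

The operator $\tau=\rho+\sqrt\rho Z\sqrt\rho=2\sqrt\rho P\sqrt\rho$ is positive semi-definite, has rank at most $m/2$, and obeys $|\Tr\tau-1|\leq\delta$. Hence $\sigma=\tau/\Tr\tau$ has $\|\rho-\sigma\|_{\MC}\leq2\delta$. If $\tau=0$, then $\delta\geq1$ and any pure state in the support of $\rho$ will do.
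\end{proof}

To bound $w$, we describe an adaptive experiment by a \emph{decision tree} of depth $s$. At each history $h$ of length less than $s$, the observer picks one of finitely many actions $a$ and sees one of finitely many outcomes $o$. Each history carries an effect $M_h\geq0$, with $M_\emptyset=I$ and $\sum_oM_{(h,a,o)}=M_h$ for every $a$. A strategy assigns an action to every history. The effects of the complete histories that it can reach form a measurement.

The next lemma bounds $w$ by the fourth root of the description length of a history. The idea is to replace the squared signal at the end of a history by a quadratic form in $\Gamma$ that has the same mean under every strategy, but whose positive eigenvalues are small.

\begin{lemma}\label{lem:width}
Let $\MC$ consist of all strategies in a decision tree with at most $e^L$ complete histories, where $L\geq1$. Then $w\leq C(L\log m)^{1/4}$.
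\end{lemma}
\begin{proof}
Histories with $\Tr[\rho M_h]=0$ contribute nothing and are ignored. To every other history we attach the state
\begin{equation}
\eta_h=\sqrt\rho M_h\sqrt\rho/\Tr[\rho M_h]
\end{equation}
on $\mathcal K$. Fix a strategy and run it on $\rho$. Write $\Eh$ for the average over the resulting history, and $\Eh_{t-1}$ for the average over the outcome of the $t$-th action. The states $\eta_0,\dots,\eta_s$ form a martingale, and
\begin{equation}\label{eq:signal}
\sum_x\big|\Tr[M_x\sqrt\rho\,\Gamma\sqrt\rho]\big|=\Eh\,|\Tr[\Gamma\eta_s]| .
\end{equation}

Fix $\mu>0$. Let $\mathsf A$ and $\mathsf B$ be left and right multiplication by a state $\eta$, acting on the operators on $\mathcal K$ with the Hilbert-Schmidt inner product. Define
\begin{equation}
\Omega(\eta)=g(\mathsf A,\mathsf B),\qquad g(a,b)=\frac{ab}{a+b+2\mu}.
\end{equation}
This superoperator is positive semi-definite. It preserves Hermiticity, so it restricts to the Hermitian operators with the same eigenvalues, and the same is true of real linear combinations of such superoperators. From $g\leq ab/(2\mu)$ and $g\leq\sqrt{ab}/2$ we get
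\begin{equation}\label{eq:Omega}
\Tr\Omega(\eta)\leq\frac1{2\mu},\qquad\|\Omega(\eta)\|_2\leq\frac12 .
\end{equation}
Put $\ell(\eta)=\mu\eta(\eta+\mu)^{-1}$, so that $\|\ell(\eta)\|_2^2\leq\mu$. If $\eta$ has eigenvalues $\lambda_i$, then $\eta-\ell(\eta)$ has eigenvalues $2g(\lambda_i,\lambda_i)$, whose sum is at most one. The Cauchy-Schwarz inequality in the eigenbasis of $\eta$ gives
\begin{equation}\label{eq:split}
\Tr[\Gamma\eta]^2\leq2\Tr[\Gamma\ell(\eta)]^2+4\langle\Gamma,\Omega(\eta)\Gamma\rangle .
\end{equation}

Now write $\Omega_t=\Omega(\eta_t)$ and define
\begin{equation}
Q=\sum_{t=1}^s\big(\Eh_{t-1}\Omega_t-\Omega_{t-1}\big).
\end{equation}
Then $\Omega_s-\Omega_0-Q$ is a sum of martingale differences. Moreover, $Q$ is determined by the complete history, and it does not depend on what the strategy does elsewhere in the tree. Let $\lambda_+(Q)$ be the larger of zero and the top eigenvalue of $Q$. We claim that every strategy satisfies
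\begin{equation}\label{eq:three}
\Eh\Tr Q\leq\frac1{2\mu},\qquad\Eh\|Q\|_2\leq1+2\sqrt{\log m},\qquad\Eh\,\lambda_+(Q)\leq2\mu(1+2\log m).
\end{equation}
The first bound follows from $\Eh Q=\Eh\Omega_s-\Omega_0$ and Eq.~\eqref{eq:Omega}.

\emph{The second bound.} We have $|\partial_xg(x^2,b)|\leq2xb/(x^2+b)\leq\sqrt b$. Let $\eta$ and $\eta'$ have eigenpairs $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$. Replace $\eta$ by $\eta'$ in $\mathsf A$, while $\mathsf B$ multiplies by a fixed state with eigenvalues $b_k$. The squared Hilbert-Schmidt norm of the change in $g(\mathsf A,\mathsf B)$ is
\begin{equation}
\sum_{i,j,k}|\langle e_i|e'_j\rangle|^2\big(g(\lambda_i,b_k)-g(\lambda'_j,b_k)\big)^2\leq\sum_{i,j}|\langle e_i|e'_j\rangle|^2\Big(\sqrt{\lambda_i}-\sqrt{\lambda'_j}\Big)^2=\|\sqrt\eta-\sqrt{\eta'}\|_2^2 .
\end{equation}
The same holds for a replacement in $\mathsf B$, so $\|\Omega(\eta)-\Omega(\eta')\|_2\leq2\|\sqrt\eta-\sqrt{\eta'}\|_2$. Next, $\|\sqrt\eta-\sqrt{\eta'}\|_2^2\leq-2\log\Tr[\sqrt\eta\sqrt{\eta'}]$, which is at most the relative entropy $H(\eta\|\eta')$. Along a martingale, relative entropies telescope into a difference of von Neumann entropies $H$. Orthogonality of martingale differences therefore gives
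\begin{equation}
\Eh\|\Omega_s-\Omega_0-Q\|_2^2\leq\sum_t\Eh\|\Omega_t-\Omega_{t-1}\|_2^2\leq4\sum_t\Eh H(\eta_t\|\eta_{t-1})=4\big(H(\eta_0)-\Eh H(\eta_s)\big)\leq4\log m .
\end{equation}
Together with Eq.~\eqref{eq:Omega}, this proves the second bound.

\emph{The third bound.} A direct calculation shows that
\begin{equation}
\Omega(\eta)=\big[(\mathsf A+\mu)^{-1}+(\mathsf B+\mu)^{-1}\big]^{-1}-\mu+\frac\mu2Y,\qquad Y=2\mu(\mathsf A+\mathsf B+2\mu)^{-1}.
\end{equation}
The first term is a parallel sum, which is jointly operator concave in its arguments~\cite{AndersonDuffin}. Since $\mathsf A$ and $\mathsf B$ are linear in $\eta$, we obtain
\begin{equation}
Q\leq\frac\mu2\Lambda,\qquad\Lambda=\sum_t(\Eh_{t-1}Y_t-Y_{t-1}).
\end{equation}
Here $0<Y_t\leq1$, and $Y_t^{-1}$ is a martingale. With $d_t=\Eh_{t-1}Y_t-Y_t$, it follows that
\begin{equation}
\Eh_{t-1}Y_t-Y_{t-1}=\Eh_{t-1}\big[(Y_t-Y_{t-1})Y_t^{-1}(Y_t-Y_{t-1})\big]\geq\Eh_{t-1}(Y_t-Y_{t-1})^2\geq\Eh_{t-1}d_t^2 .
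\end{equation}
Thus $\sum_t\Eh_{t-1}d_t^2\leq\Lambda$, while $\sum_td_t=\Lambda+Y_0-Y_s\geq\Lambda-1$.

For Hermitian martingale differences with $\|d_t\|\leq1$, the quantity $\Eh\Tr\exp[\sum_td_t-(e-2)\sum_t\Eh_{t-1}d_t^2]$ is at most the dimension~\cite{Tropp}, which here is $m^2$. Monotonicity of $\Tr\exp$ yields $\Eh\Tr e^{(3-e)\Lambda}\leq em^2$. By Jensen's inequality, $\Eh\|\Lambda\|\leq4(1+2\log m)$. This completes the proof of Eq.~\eqref{eq:three}.

\emph{The Gaussian average.} For a fixed $Q$, diagonalization shows that the logarithmic moment generating function of $\langle\Gamma,Q\Gamma\rangle-\Tr Q$ is at most $\theta^2\|Q\|_2^2/(1-2\theta\lambda_+(Q))$, whenever $\theta\geq 0$ and $2\theta\lambda_+(Q)<1$. By the Chernoff bound (as in Ref.~\cite{LaurentMassart}), for a fixed history each of the inequalities
\begin{equation}\label{eq:tails}
\langle\Gamma,Q\Gamma\rangle\leq\Tr Q+2\|Q\|_2\sqrt u+2\lambda_+(Q)u,\qquad\Tr[\Gamma\ell(\eta_s)]^2\leq2\mu u
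\end{equation}
fails with probability at most $e^{-u}$. Let $u(\Gamma)\geq0$ be the least number for which both hold for all complete histories. A union bound gives $\EE u\leq L+\log2+1\leq3L$.

For fixed $\Gamma$ and any strategy, Eqs.~\eqref{eq:split}, \eqref{eq:three}, and~\eqref{eq:tails} now imply
\begin{equation}
\Eh\Tr[\Gamma\eta_s]^2\leq4\langle\Gamma,\Omega_0\Gamma\rangle+C\big(\mu^{-1}+\sqrt{u\log m}+\mu u\log m\big).
\end{equation}
The right side is independent of the strategy. For $\mu=(L\log m)^{-1/2}$, its mean over $\Gamma$ is at most $C\sqrt{L\log m}$. Equation~\eqref{eq:signal} and Jensen's inequality finish the proof.
\end{proof}

We turn to lower bounds. The next lemma shows that a rank deficit remains visible after a short circuit has reduced the system to a small register.

\begin{lemma}\label{lem:design}
Let $m=2^q$ and $K=2^k$, with $\max\{2,q\}\leq K\leq m$. For a unitary $U$ on $q$ qubits and $x\in\{0,1\}^{q-k}$, write $X_{U,x}=(\bra x\otimes I)UXU\ad(\ket x\otimes I)$. For every $q$-qubit state $\omega$ of rank at most $m/2$, there is a circuit $U$ of at most $Cq^C$ gates with
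\begin{equation}
\sum_x\|(\omega-I/m)_{U,x}\|_1\geq c\sqrt{K/m}.
\end{equation}
\end{lemma}
\begin{proof}
If $K=m$, take $U=I$. Otherwise, let $\Delta=\omega-I/m$ and $B=2P-I$, where $P$ is a projector of rank $m/2$ with $P\omega=\omega$. Then $\Tr B=0$ and $\Tr[\Delta B]=1$.

First let $U$ be Haar random. Pinching into the blocks labeled by $x$ is an orthogonal projection of rank $mK$ on operator space, and it fixes $I$. Its Haar average therefore multiplies traceless operators by $(mK-1)/(m^2-1)$. Hence
\begin{equation}\label{eq:mom2}
\EE\sum_x\Tr[\Delta_{U,x}B_{U,x}]\geq\frac K{2m}.
\end{equation}
For a fixed unit vector $v$, L\'evy's lemma bounds the probability that $|\bra vUBU\ad\ket v|>r$ by $2e^{-cmr^2}$. Take a $1/4$-net of $9^{2K}$ points in the unit sphere of each of the at most $2^K$ blocks. A union bound gives $\max_x\|B_{U,x}\|\leq C\sqrt{(K+u)/m}$ with probability at least $1-e^{-u}$. For $t=2q\leq2K$, we conclude that
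\begin{equation}\label{eq:momt}
\EE\sum_x\Tr[B_{U,x}^t]\leq\big(C\sqrt{K/m}\big)^t .
\end{equation}

Random circuits of size polynomial in $q$, $t$, and $\log(1/\delta)$ form unitary $t$-designs with diamond-norm error $\delta$~\cite{BHH}. Replace the Haar measure by such a design with $\delta=m^{-4t}$. The left sides of Eqs.~\eqref{eq:mom2} and~\eqref{eq:momt} change by at most $2m\delta$ and $m^t\delta$. Since $t$ is even, the design has $\EE\max_x\|B_{U,x}\|\leq C\sqrt{K/m}$. H\"older's inequality then gives
\begin{equation}
\frac K{4m}\leq C\sqrt{K/m}\ \max_U\sum_x\|\Delta_{U,x}\|_1,
\end{equation}
where the maximum runs over the circuits in the design.
\end{proof}

Measurement-based computation turns this circuit into single-qubit measurements. For later use we also consider a system of qubits together with one $K$-dimensional register. We write $\LOC^+$ for an $\LOC$ protocol on the qubits followed by an arbitrary, outcome-dependent measurement of the register.

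\begin{lemma}\label{lem:graph}
Let $m$, $q$, and $K$ be as in Lemma~\ref{lem:design}.
\begin{itemize}
\item[(i)] If $n\geq C(q^C+K^2)$, there is an $n$-qubit state $\rho$ with $D_{\LOC}(\rho,\sigma)\geq c\sqrt{K/m}$ for every state $\sigma$ of rank at most $m/2$.
\item[(ii)] If $n\geq Cq^C$, the same holds for $\LOC^+$ and some state of $n$ qubits and a $K$-dimensional register.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a layout of controlled-$Z$ gates in fixed positions and adjustable single-qubit gates. One layout of size $Cq^C$ realizes all the circuits in Lemma~\ref{lem:design}, if we provide an adjustable two-qubit gate for every pair of qubits at every time step. For (i), append a layout of size $CK^2$ that realizes every unitary on the last $k$ qubits~\cite{SBM}.

The one-way computer~\cite{RaussendorfBriegel} associates to a layout an isometry $J$. It adjoins qubits in the state $\ket+$, at most a constant number per gate, and applies controlled-$Z$ gates along a fixed graph. On the range of $J$, adaptive single-qubit measurements carry out any circuit with that layout, up to known Pauli operators. The range is a stabilizer code. We include any surplus qubits in this code, in the state $\ket0$. In (ii), the last $k$ output qubits form the register. Let $\Pi=JJ\ad$ and $\rho=\Pi/m$, and let $\MC$ be the relevant class.

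Suppose first that $\sigma=J\omega J\ad$. Run the circuit $U$ of Lemma~\ref{lem:design}, measure $x$, and measure the last $k$ logical qubits in an eigenbasis of $(\omega-I/m)_{U,x}$. This gives the stated bound.

For general $\sigma$, put $\delta=1-\Tr[\Pi\sigma]$. The average of the stabilizer group is $\Pi$, and each of its elements can be measured within $\MC$. Hence $\|\rho-\sigma\|_{\MC}\geq\delta$, and we may assume $\delta<1$. Let $\bar\sigma$ be the twirl of $\sigma$ over the stabilizer group, and let $\sigma'=\Pi\sigma\Pi/(1-\delta)$. Then $\|\bar\sigma-\sigma'\|_1=2\delta$. The group preserves both $\rho$ and $\MC$, so
\begin{equation}
\|\rho-\sigma'\|_{\MC}\leq\|\rho-\bar\sigma\|_{\MC}+2\delta\leq3\|\rho-\sigma\|_{\MC}.
\end{equation}
The state $\sigma'$ lies in the code and has rank at most $m/2$, so the first case applies to it.
\end{proof}

We can now state the solution for adaptive circuits.

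\begin{theorem}\label{thm:adaptive}
For all $n\geq2$ and $s,R\geq1$,
\begin{equation}\label{eq:ACupper}
D^*_{\AC_s}(n,R)\leq C\sqrt{\frac{\sqrt s\,\log(nsR)}R},
\end{equation}
and the approximation can be chosen inside the support of $\rho$. If $n\geq C$, $R\leq2^{n^c}$, and $s\geq2n$, then
\begin{equation}\label{eq:AClower}
D^*_{\AC_s}(n,R)\geq c\min\Big\{1,\sqrt{\sqrt s/R}\Big\},\qquad D^*_{\LOC}(n,R)\geq c\min\Big\{1,\sqrt{\sqrt n/R}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Round every gate to a net of accuracy $1/(sR)$ in operator norm, with at most $(CsR)^{16}$ elements. This changes the output distribution by at most $1/R$ in total variation on every input, as one sees by keeping the record coherently and adding the errors of the $s$ steps. A run uses at most $2s$ ancillas, which we label in order of first use. After padding with identity gates, the rounded circuits are strategies in one decision tree with $L\leq Cs\log(nsR)$.

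We may assume $R<2^n$. Let $R'$ be the largest power of two not exceeding $R$. Apply Lemmas~\ref{lem:halve} and~\ref{lem:width} successively with $m=2^n,2^{n-1},\dots,2R'$, each time to the current state. The final state has rank at most $R$, and its distance from $\rho$ is at most
\begin{equation}
\frac2R+\sum_{m=2R',4R',\dots}\frac{C(L\log m)^{1/4}}{\sqrt m}\leq\frac{C(L\log2R)^{1/4}}{\sqrt R}.
\end{equation}
This proves Eq.~\eqref{eq:ACupper}.

For the lower bounds, let $m=2^q$ be the power of two with $2R\leq m<4R$. If the exponent in $R\leq2^{n^c}$ is small enough, then $q=o(\sqrt n)$ and $Cq^C=o(n)$. The bound for $\LOC$ is Lemma~\ref{lem:graph}(i), with $K$ the largest power of two not exceeding $\min\{m,c\sqrt n\}$.

For $\AC_s$, choose $K$ in the same way with $s$ in place of $n$, and let $\rho=(I/m)\otimes\ket0\bra0^{\otimes(n-q)}$. Given $\sigma$, measure the last $n-q$ qubits, and let $\omega$ be the unnormalized state left by the all-zero outcome. If $\omega=0$, the distance is one. Otherwise, apply Lemma~\ref{lem:design} to $\omega/\Tr\omega$, measure $x$, and measure the remaining $k$ qubits optimally. This takes at most $n+Cq^C+CK^2\leq s$ operations. It gives
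\begin{equation}
\|\rho-\sigma\|_{\AC_s}\geq1-\Tr\omega+\sum_x\|(\omega-I/m)_{U,x}\|_1\geq c\sqrt{K/m},
\end{equation}
since normalizing $\omega$ changes the sum by at most $1-\Tr\omega$.
\end{proof}

Equation~\eqref{eq:ACupper} also covers LOCC protocols in which each of the $n$ qubits is acted on at most $r$ times, with $s=O(nr)$. Indeed, refine each local instrument into single Kraus operators. By Carath\'eodory's theorem, it is then a mixture of instruments with at most four outcomes, and each of these takes $O(1)$ operations.

\subsection{Separable measurements}

For separable measurements we will show that the relevant scale of the rank is $n\log n$. The upper bound holds with relative error and for all local dimensions.

\begin{lemma}\label{lem:JL}
Let $\rho$ be a state on $\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_n}$ with $n\geq2$. Let $d=\sum_jd_j$ and $0<\epsilon\leq1$. If $R\geq Cd\log n/\epsilon^2$, there is a state $\sigma$ of rank at most $R$, supported in the support of $\rho$, such that
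\begin{equation}\label{eq:relative}
(1-\epsilon)\bra x\rho\ket x\leq\bra x\sigma\ket x\leq(1+\epsilon)\bra x\rho\ket x\quad\text{for every product vector }x .
\end{equation}
\end{lemma}
\begin{proof}
The product vectors form an irreducible algebraic cone of dimension at most $d$ and degree $(d-n)!/\prod_j(d_j-1)!\leq n^d$. Let $\mathcal V$ be the closure of its image under $\sqrt\rho$. Linear images do not increase the dimension or the degree~\cite{Heintz}. Write $d'=\dim \mathcal V$.

We use two classical volume formulas~\cite{Chirka}, with the unit ball of $\mathbb C^{d'}$ normalized to volume one. The part of $\mathcal V$ within distance $r$ of the origin has volume $r^{2d'}\deg\mathcal V$. The part within distance $r$ of any point of $\mathcal V$ has volume at least $r^{2d'}$. A $\delta$-separated set of unit vectors in $\mathcal V$ therefore has at most $n^d(1+2/\delta)^{2d}$ elements. By Dudley's inequality, the unit sphere of $\mathcal V$ has Gaussian width at most $C\sqrt{d\log n}$.

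Let $G$ have $R$ independent standard complex Gaussian columns. The matrix deviation inequality~\cite[Theorem 9.1.1]{Vershynin}, applied to the real and imaginary parts of $G\ad v$, bounds $\EE\sup_v\big|\|G\ad v\|-\sqrt R\big|$ by a constant times this width. The supremum is over unit vectors $v\in\mathcal V$.

Put $\tau=\sqrt\rho\,GG\ad\sqrt\rho/R$. Its trace has mean one and variance at most $1/R$. So for some $G$, both $|\Tr\tau-1|$ and $\sup_v\big|\|G\ad v\|/\sqrt R-1\big|$ are at most $\epsilon/10$. Since $\bra x\tau\ket x=\|G\ad\sqrt\rho\,x\|^2/R$, the state $\sigma=\tau/\Tr\tau$ satisfies Eq.~\eqref{eq:relative}.
\end{proof}

For the lower bound we need separable effects that are sensitive to a large subspace and that add up exactly to the identity. Let $N=2^n$, and let $G$ be an $N\times K$ matrix with independent standard complex Gaussian columns $g_1,\dots,g_K$. For a Pauli string $P$ of weight $|P|$, put $p_P=3^{-|P|}/N$. These numbers sum to one. Define
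\begin{equation}
\mathcal D(B)=\sum_Pp_P\,PBP,\qquad T(A)=\mathcal D(GAG\ad)-\Tr[A]\,I .
\end{equation}
The channel $\mathcal D$ acts on each qubit as $B\mapsto(B+\Tr[B]I)/3$.

\begin{lemma}\label{lem:sep}
Let $K\leq\frac18n\log n$. With probability tending to one as $n\to\infty$, the operator $2I+T(A)$ is fully separable for every Hermitian $K\times K$ matrix $A$ with $\|A\|\leq1/1600$.
\end{lemma}
\begin{proof}
Let $dx$ be the uniform probability measure on product states, that is, on $n$ Bloch spheres. For a continuous function $f$, put $S(f)=N\int f(x)\ket x\bra x\,dx$. This operator is separable whenever $f\geq0$. Also, $S(1)=I$, and $S$ maps the function $\bra xB\ket x$ to $\mathcal D(B)$.

Let $\mathcal P$ be the orthogonal projection in $L^2(dx)$ onto the functions of degree at most one in each Bloch vector. Its kernel is $\prod_j(6|\langle x_j|y_j\rangle|^2-2)$. The entries of $\ket x\bra x$ lie in its range, so $S(\mathcal Pf)=S(f)$. We will find a positive function whose projection is close to a representation of $I+T(A)$.

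Put $z(x)=G\ad x$. Consider the density of the complex Gaussian with covariance $I+A$ relative to the standard one,
\begin{equation}
F_A(z)=\det(I+A)^{-1}\exp\big(z\ad A(I+A)^{-1}z\big)>0 .
\end{equation}
Its Taylor series in $A$ converges locally uniformly in $z$, and by Mehler's formula it is the Hermite expansion
\begin{equation}\label{eq:Mehler}
F_A(z)=1+\big(z\ad Az-\Tr A\big)+\sum_{k\geq2}\ \sum_{|\mathbf a|=|\mathbf b|=k}\bra{\mathbf b}A^{\otimes k}\ket{\mathbf a}\,h_{\mathbf{ab}}(z).
\end{equation}
Here $\ket{\mathbf a}$ runs over the occupation basis of the symmetric subspace of $(\mathbb C^K)^{\otimes k}$, which has dimension $D_k=\binom{K+k-1}k$. The $h_{\mathbf{ab}}={:}z^{\mathbf a}\bar z^{\mathbf b}{:}/\sqrt{\mathbf a!\,\mathbf b!}$ are the orthonormal complex Hermite (Wick) polynomials. Each coefficient has modulus at most $\|A\|^k$. Let $r_A(x)$ be the sum over $k\geq2$, evaluated at $z(x)$.

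Consider one term $f(x)=h_{\mathbf{ab}}(z(x))$. Wick's theorem gives $\EE[f(x)\overline{f(y)}]=|\langle x|y\rangle|^{2k}$. The law of $G$ is invariant under local unitaries, so $\EE|\mathcal Pf(y)|^2$ is independent of $y$ and equals $\EE\langle f,\mathcal Pf\rangle$. Since $|\langle x_j|y_j\rangle|^2$ is uniform on $[0,1]$,
\begin{equation}
\EE|\mathcal Pf(y)|^2=a_k^n,\qquad a_k=\int_0^1(6t-2)t^k\,dt=\frac{4k+2}{(k+1)(k+2)}.
\end{equation}
For $k\geq2$ we have $a_k\leq\min\{5/6,4/k\}$.

To pass to a uniform bound, we use the $200$th moment. The value $\mathcal Pf(y)$ is a polynomial of degree $2k$ in Gaussian variables. By hypercontractivity~\cite{Janson}, its $L^{200}$ norm is at most $199^k$ times its $L^2$ norm. As a function of $y$, $(\mathcal Pf)^{100}$ has degree at most $100$ in each Bloch vector. Such functions form a rotation-invariant space of dimension $101^{2n}$, whose reproducing kernel equals that dimension on the diagonal. Hence $\sup|\mathcal Pf|^{200}\leq101^{2n}\int|\mathcal Pf|^{200}dy$, and
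\begin{equation}
\EE\sup|\mathcal Pf|\leq101^{n/100}\,199^k\,a_k^{n/2}\leq1.05^n\,199^k\,a_k^{n/2}.
\end{equation}

Now sum over the terms of Eq.~\eqref{eq:Mehler}. Use $D_k\leq K^k$ for $k\leq\sqrt n$ and $D_k\leq2^{K+k}$ for $k>\sqrt n$. This gives
\begin{equation}
\EE\sup_{A,y}|\mathcal Pr_A(y)|\leq1.05^n\sum_{k\geq2}8^{-k}D_k^2\,a_k^{n/2}\leq K^{2\sqrt n}\,0.96^n+4^K\,2.1^n\,n^{-n/4}.
\end{equation}
Both terms tend to zero, the second because $4^K\leq n^{0.18n}$. With probability tending to one, therefore, $|\mathcal Pr_A|\leq1$ everywhere for all admissible $A$. The function
\begin{equation}
F_A(z(x))+1-\mathcal Pr_A(x)=2+\bra xGAG\ad\ket x-\Tr A+(r_A-\mathcal Pr_A)(x)
\end{equation}
is then nonnegative, and $S$ maps it to $2I+T(A)$.
\end{proof}

The next lemma shows that these effects read out the random subspace and also detect any weight outside it.

\begin{lemma}\label{lem:code}
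If $n\geq C$ and $K\leq\frac18n\log n$, there is an isometry $V:\mathbb C^K\to(\mathbb C^2)^{\otimes n}$ such that
\begin{equation}\label{eq:code}
\|\alpha-V\ad\beta V\|_1+\Tr[(I-VV\ad)\beta]\leq C\|V\alpha V\ad-\beta\|_{\SEP}+e^{-cn}(\Tr\alpha+\Tr\beta)
\end{equation}
for all $\alpha\geq0$ on $\mathbb C^K$ and all $\beta\geq0$ on $(\mathbb C^2)^{\otimes n}$.
\end{lemma}
\begin{proof}
We first determine $T(A)$ in operator norm, for Hermitian $A$ with $\|A\|\leq1$. Let $\mathcal L$ be the set of Pauli strings of weight at most $n/20$. The entropy bound on binomial sums gives $|\mathcal L|\leq N^{0.4}$, and so $\sum_{P\in\mathcal L}p_P\leq N^{-0.6}$.

Let $W$ be the matrix with columns $Pg_i/\sqrt N$, for $P\in\mathcal L$ and $i\leq K$. Every entry of $W\ad W-I$ has mean zero and variance $1/N$, so $\EE\|W\ad W-I\|_2^2\leq K^2N^{-0.2}$. With probability tending to one, $W$ is thus within $e^{-cn}$ of an isometry $\widehat W$. Let $V$ consist of the columns of $\widehat W$ with $P=I$. The contribution of $\mathcal L$ to $T(A)$ is
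\begin{equation}\label{eq:low}
W\big(\mathrm{diag}(3^{-|P|})\otimes A\big)W\ad-\Tr[A]\sum_{P\in\mathcal L}p_P\,I .
\end{equation}

Let $\mathcal D'$ be the part of $\mathcal D$ with $P\notin\mathcal L$. The remaining contribution is $\sum_{ij}A_{ij}\mathcal D'(g_ig_j\ad-\delta_{ij}I)$. Let $g$ and $h$ be independent standard complex Gaussian vectors. Then $gg\ad-hh\ad$ has the same law as $gh\ad+hg\ad$. By Jensen's inequality, each $\mathcal D'(g_ig_j\ad-\delta_{ij}I)$ therefore has mean norm at most $2\EE\|\mathcal D'(gh\ad)\|$.

Put $E_{ab}=\mathcal D'(\ket a\bra b)$. The iterated noncommutative Khintchine inequality~\cite{HaagerupPisier,Chaos} states that
\begin{equation}
\EE\|\mathcal D'(gh\ad)\|\leq C\log N\,\max\Big\{\big\|\textstyle\sum E_{ab}E_{ab}\ad\big\|^{1/2},\ \big\|\sum E_{ab}\ad E_{ab}\big\|^{1/2},\ \big\|\sum\ket a\bra b\otimes E_{ab}\big\|,\ \big\|\sum\ket b\bra a\otimes E_{ab}\big\|\Big\}.
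\end{equation}
The first two sums equal $N\sum_{P\notin\mathcal L}p_P^2\,I\leq3^{-n/20}I$. The third is the Choi matrix of $\mathcal D'$, whose nonzero eigenvalues are $Np_P\leq3^{-n/20}$. The fourth is $((I+\mathrm{SWAP})/3)^{\otimes n}$ minus the terms with $P\in\mathcal L$, each of which is $p_P$ times a unitary. Its norm is at most $(2/3)^n+N^{-0.6}$. All four quantities are exponentially small, and there are only $K^2$ pairs $(i,j)$.

We can therefore fix $G$ so that the conclusion of Lemma~\ref{lem:sep} holds and, by Eq.~\eqref{eq:low},
\begin{equation}\label{eq:structure}
\|T(A)-VAV\ad-T'(A)\|\leq e^{-cn}\quad\text{whenever }\|A\|\leq1 .
\end{equation}
Here $T'(A)$ is supported on the orthogonal complement of the range of $V$, and $\|T'(A)\|\leq1/3$.

Let $X=V\alpha V\ad-\beta$, $\delta=\Tr[(I-VV\ad)\beta]$, and $\xi=e^{-cn}(\Tr\alpha+\Tr\beta)$. By Lemma~\ref{lem:sep}, the two operators $\frac14(2I\pm T(A)/1600)$ form a separable measurement. Hence $|\Tr[T(A)X]|\leq3200\|X\|_{\SEP}$, and Eq.~\eqref{eq:structure} gives
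\begin{equation}
\Tr[A(\alpha-V\ad\beta V)]\leq3200\|X\|_{\SEP}+\delta/3+\xi .
\end{equation}
For $A=I$ the left side is $\Tr X+\delta$, so $\frac23\delta\leq3201\|X\|_{\SEP}+\xi$. Maximizing over $A$ then proves Eq.~\eqref{eq:code}, after adjusting the constants.
\end{proof}

Combining these lemmas determines the error for separable measurements up to a constant factor.

\begin{theorem}\label{thm:sep}
For all $n\geq2$ and $R\geq1$,
\begin{equation}
D^*_{\SEP}(n,R)\leq C\sqrt{n\log n/R},
\end{equation}
and the approximation can be chosen inside the support of $\rho$. If $n\geq C$ and $R\leq2^{n^c}$, then
\begin{equation}
D^*_{\SEP}(n,R)\geq c\min\big\{1,\sqrt{n\log n/R}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Equation~\eqref{eq:relative} implies $D_{\SEP}(\rho,\sigma)\leq\epsilon/2$. This gives the upper bound when $R\geq Cn\log n$, and otherwise the bound is trivial.

For the lower bound, split the qubits into groups of $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $m=2^q$ satisfy $2R\leq m<4R$, and let $K$ be the largest power of two not exceeding $\min\{m,\frac18n_2\log n_2\}$. As before, the restriction on $R$ ensures the hypotheses of Lemma~\ref{lem:graph}(ii). Let $\rho_0$ be the state of $n_1$ qubits and a register given by that lemma. Encode the register into the other $n_2$ qubits with the isometry $V$ of Lemma~\ref{lem:code}, and call the resulting state $\rho$.

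Let $\sigma$ have rank at most $R$. Then so does $\omega=(I\otimes V)\ad\sigma(I\otimes V)$. An $\LOC$ protocol on the first group, followed by an outcome-dependent separable measurement on the second, is separable. Apply Eq.~\eqref{eq:code} to the unnormalized conditional states of $\rho_0$ and $\sigma$, sum over the outcomes, and optimize the protocol. This gives
\begin{equation}
\|\rho_0-\omega\|_{\LOC^+}+1-\Tr\omega\leq C\|\rho-\sigma\|_{\SEP}+2e^{-cn_2}.
\end{equation}
If $\omega=0$, the left side is at least one. Otherwise it is at least $\|\rho_0-\omega/\Tr\omega\|_{\LOC^+}$, which is at least $c\sqrt{K/m}$ by Lemma~\ref{lem:graph}(ii). The exponential term is negligible because $\log m=o(n)$.
\end{proof}

\subsection{Comparison of adaptive and separable measurements}

The difference between the two theorems can be seen in the subspaces that each observer can read. Fix a sufficiently small constant $\theta>0$. Call a subspace \emph{readable} by $\MC$ if $D_{\MC}\geq\theta D_T$ for all pairs of states supported in it.

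Lemma~\ref{lem:code}, applied to the positive and negative parts of a difference of states, gives a subspace of dimension $cn\log n$ that is readable by $\SEP$. The code of Lemma~\ref{lem:graph}(i) with $K=m$ gives one of dimension $c\sqrt n$ that is readable by $\LOC$. Conversely, the maximally mixed state on a subspace is at trace distance at least $1/2$ from every state of at most half its rank. Our upper bounds thus limit the dimension of a readable subspace to $O(n\log n)$ for $\SEP$ and to $O(\sqrt n\log n)$ for $\LOC$.

The same reasoning shows that feed-forward does little to shorten a general measurement. Suppose that circuits in $\AC_s$ reproduce every two-outcome projective measurement on $n$ qubits, to within $1/8$ in total variation on every input. Then $D^*_{\AC_s}(n,2^{n-1})\geq1/4$, and Eq.~\eqref{eq:ACupper} forces $s\geq c\,4^n/n^2$. Without feed-forward, $O(4^n)$ gates suffice~\cite{SBM}.

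For LOCC with arbitrarily many rounds, our bounds do not match. At small constant accuracy, they place the required rank between the orders $\sqrt n$ and $n\log n$.

\section{Application: Compression of states and channels}

Reference~\cite{EHC} proposes to store a mixed state either through a purification or as a classical mixture of pure states. In trace distance, this can take nearly $n$ ancilla qubits or exponentially many pure states. At fixed accuracy, Theorem~\ref{thm:sep} reduces the number of ancillas to $\log_2n+\log_2\log n+O(1)$ for all separable measurements. Theorem~\ref{thm:adaptive} reduces it to $\frac12\log_2n+O(\log\log n)$ when each qubit is measured once. At small constant accuracy, both counts are optimal in the worst case up to the error terms shown.

The relative error in Lemma~\ref{lem:JL} also controls repeated experiments. Suppose that $t$ copies are measured one after another, with separable measurements chosen adaptively. By Eq.~\eqref{eq:relative}, the relative entropy between the outcome distributions of $\sigma$ and $\rho$ is at most $\epsilon^2$ in each run. The chain rule and Pinsker's inequality bound the total variation distance between the full records by $\epsilon\sqrt{t/2}$. One fixed state of rank $O(tn\log n)$ therefore imitates $\rho$, to constant accuracy, in all such experiments.

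Finally, let $\mathcal N$ be a channel with input dimension $d_1$ and output dimension $d_2$. Apply Lemma~\ref{lem:JL} with $n=2$ to its Choi state. We obtain a completely positive map $\widehat{\mathcal N}$ with $O((d_1+d_2)/\epsilon^2)$ Kraus operators such that
\begin{equation}
(1-\epsilon)\mathcal N(\omega)\leq\widehat{\mathcal N}(\omega)\leq(1+\epsilon)\mathcal N(\omega)
\end{equation}
for every input state $\omega$, with no reference system. In particular, $\widehat{\mathcal N}$ preserves the trace up to $\epsilon$, and its outputs are within $\epsilon$ of those of $\mathcal N$ in trace norm. This removes the logarithmic factor from the general bound of Ref.~\cite{LancienWinter}.

\section{Conclusions}

We have studied the worst-case QLRAP for observers whose classical resources are unlimited but whose quantum operations are local or few. For large $n$ and $2^{-n^c}\leq\epsilon\leq c$, the required rank is $\Theta(n\log n/\epsilon^2)$ for separable measurements. For adaptive circuits of size $s\geq2n$, it is $\sqrt s/\epsilon^2$ up to a factor $O(\log(s/\epsilon))$. In both cases, the approximations come from random projections of the purifying system, in place of a truncation of the spectrum.

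Three questions remain. The first is whether LOCC with arbitrarily many rounds follows the square-root law. The second is whether the logarithm in Theorem~\ref{thm:adaptive} is necessary. The third is when approximations of this rank can be prepared efficiently, which would make them usable in variational methods for compiling mixed states~\cite{Compiling}.

\end{document}
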